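# Data-driven reachability analysis of discrete-time systems: the trade-off between batches and trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how many trajectories are needed to over-approximate, within Hausdorff distance $\epsilon$, the time-$T$ reachable set of an unknown discrete-time system with $n$ states and $m$ inputs. The trajectories start in the initial set, are observed without noise, and are collected in $K$ batches, each designed from the earlier ones. For Lipschitz systems with $n\ge2$ and full-dimensional initial and input sets, the minimax number is of order $\epsilon^{-(n+m\lceil T/K\rceil)}$. For invertible systems of Hölder smoothness $s\in(1,2]$, with regular initial and input sets, we also determine the exact order for every $K$ and $T$. For such invertible systems and every $s>1$, the horizon disappears from the exponent after $\log_sT+O(1)$ batches, whereas Lipschitz systems need $T$ batches. When $s>n+m+1$, we obtain a horizon-free exponent from $O(\log T)$ batches without invertibility or regularity of the sets. All orders are for fixed $T$ as $\epsilon\to0$.

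## I. Introduction

When no trusted model is available, safety verification has to rely on experiments. One runs the system from admissible initial states under admissible inputs, and infers a set that contains every reachable state. Each experiment has a cost. So does each pause in which the data are analyzed and new experiments are designed, especially when experiments can run in parallel. This paper studies how the two costs trade against each other.

Sampling-based methods often use a single batch of random experiments. Scenario optimization bounds the probability mass that is missed [2], and random set theory gives convergence of convex hulls [3], with second-order error bounds under smoothness conditions [4]. Wang, Chen, Jungers and Yu [1] obtain over-approximations for Lipschitz systems with inputs by support vector data description (SVDD). They observe that only a few critical trajectories have to be approached. However, each must be approached in its initial state and in all $T$ inputs. With $N$ trajectories, their inflation term is therefore of order $N^{-1/((T+1)\max\{n,m\})}$. This raises the question of what it takes to remove $T$ from the exponent.

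Minimax lower bounds for reachability are given in [5], [6], for autonomous systems and independent endpoints. Adaptive experiments lie outside their scope. Input design has been studied for parametric models in [7], [8], and sequential exploration of metric state spaces in [9]. The closest work on limited adaptivity is [10]. It shows that linear Markov decision processes need a number of batches that is nearly linear in the horizon, and explores them layer by layer. Batch schedules with geometrically varying exponents appear in the bandit literature [11].

We determine the trade-off, up to constant factors and for all $K$ and $T$, in two settings. For Lipschitz systems with $n\ge2$, the exponent of $1/\epsilon$ is $n+m\lceil T/K\rceil$. For invertible systems of smoothness $1<s\le2$, with regular initial and input sets, it is
$$\min_{\ell_1+\dots+\ell_K\ge T}\ \max_{1\le j\le K}\ \frac{n+m-1+m(\ell_j-1)/s}{s^j},$$
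where the $\ell_j$ are positive integers. The horizon that a given exponent can handle thus grows linearly with $K$ in the first setting and geometrically in the second. For $s>2$ our upper and lower exponents can differ, but they determine to within one the number of batches needed to remove $T$.

We also treat non-invertible systems with $s>n+m+1$, whose reachable sets may be too thin to support extrapolation. Finally, we show that one random batch gives a horizon-free exponent for an invertible system, provided experiments may start slightly outside the initial set. Our constants depend on $T$, and we make no claim about running time.

Section II states the problem. Section III shows how one batch refines a smooth model near the boundary of the reachable sets. Section IV contains the main results, and Section V evaluates them on an example. The lower bounds are proved in the Appendix.

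**Notation.** $\mathbb B(x,\rho)$ is a closed Euclidean ball, $\mathbb B$ is the unit ball, and $d_H$ is the Hausdorff distance. A set $E$ is *$\delta$-dense* in $A$ if $A\subset E+\delta\mathbb B$. It is a *$\delta$-net* if it is also a finite subset of $A$. We put $\bar n:=n+m$ and $d:=n+m-1$. Positive constants $c,C$ may change from line to line. They may depend on the fixed problem data, including $T$ and $K$, but not on the unknown system or on the accuracy parameters $\epsilon,\delta$, which are always sufficiently small. We write $a\asymp b$ for $cb\le a\le Cb$.

## II. Preliminaries and problem statement

Let $n,m,T\ge1$ and consider
$$x_{t+1}=f(x_t,u_t),\qquad x_0\in X_0\subset\mathbb R^n,\quad u_t\in U\subset\mathbb R^m. \tag{1}$$
The state at time $t$ is denoted by $\xi_t^f(x_0,\mathbf u)$, and the reachable set by $\mathcal R_t^f:=\xi_t^f(X_0\times U^t)$.

**Assumption 1.** *$X_0$ and $U$ are compact and have nonempty interior.*

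**Assumption 2.** *$X_0=\{h\le0\}$, where $h$ is $C^\infty$, is a positive constant outside a bounded set, and has nonzero gradient on $\{h=0\}$. There is $\kappa>0$ such that $U\cap\mathbb B(u,\rho)$ contains a ball of radius $\kappa\rho$ for all $u\in U$ and $0<\rho\le1$.*

The condition on $U$ holds for convex bodies and smooth domains.

Fix $M>1$ and $s\ge1$, and let $r:=\lceil s\rceil-1$. The class $\mathcal H_s$ consists of the maps $f:\mathbb R^{\bar n}\to\mathbb R^n$ with
$$\|D^jf\|\le M\quad(1\le j\le r),\qquad \|D^rf(z)-D^rf(z')\|\le M\|z-z'\|^{s-r}.$$
Thus $\mathcal H_1$ is the class of $M$-Lipschitz systems. The *invertible* class $\mathcal I_s$ consists of the $f\in\mathcal H_s$ for which every $f_u:=f(\cdot,u)$ is a bijection of $\mathbb R^n$ with an $M$-Lipschitz inverse. Invertibility is natural for sampled continuous-time systems, where $f_u$ is a flow map.

An *experiment* is a point of $Z:=X_0\times U^T$, and it reveals the states $x_1,\dots,x_T$. A *$K$-batch procedure* chooses $K$ lists of experiments in turn. Each list may depend on earlier observations and on a random seed. The procedure then outputs a set $\widehat{\mathcal R}$, and it succeeds if
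$$\mathcal R_T^f\subset\widehat{\mathcal R}\subset\mathcal R_T^f+\epsilon\mathbb B. \tag{2}$$
Let $N_K(\mathcal F,\epsilon)$ be the least $N$ such that some $K$-batch procedure, using at most $N$ experiments in total, succeeds with probability at least $2/3$ for every $f\in\mathcal F$. All our upper bounds on $N_K$ are attained by deterministic procedures that always succeed.

We use two elementary consequences of the Lipschitz property. First, $\xi_t^f$ is $C$-Lipschitz, so $\operatorname{diam}\mathcal R_t^f\le C$. Second, if $\|f-g\|\le e$ at the state-input pairs of a trajectory of $g$, then the corresponding trajectory of $f$ stays within $Ce$ of it.

A member of the class is *consistent* if it reproduces all observations so far. If $d_H(\mathcal R_T^f,\mathcal R_T^g)\le\epsilon/2$ for all consistent $f,g$, then $\mathcal R_T^g+(\epsilon/2)\mathbb B$ satisfies (2) for any consistent $g$.

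## III. Learning smooth dynamics near the boundary

### A. Sampling inequalities

The first lemma is a local form of a standard estimate for functions with scattered zeros [12].

**Lemma 1.** *There is $a_0\in(0,1)$ with the following property. If $f,g\in\mathcal H_s$ agree on a set that is $a_0\rho$-dense in $\mathbb B(z,\rho)$, then $\|f-g\|\le C_b\rho^s$ on $\mathbb B(z,b\rho)$ for every $b\ge1$.*

Proof: Let $P$ be the Taylor polynomial of degree $r$ of $f-g$ at $z$. Its remainder on $\mathbb B(z,b\rho)$ is at most $C(b\rho)^s$. Let $S:=\max_{\mathbb B(z,\rho)}\|P\|$. By scaling and equivalence of norms on polynomials, $\|DP\|\le C_0S/\rho$ on $\mathbb B(z,2\rho)$, where $C_0\ge1$. Comparison with a nearby zero of $f-g$ gives $S\le C\rho^s+C_0a_0S$. With $a_0:=1/(2C_0)$ we get $S\le C\rho^s$. Equivalence of norms extends this bound to $\mathbb B(z,b\rho)$. □

The next construction adapts the nearest-point idea used to approximate convex bodies [13].

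**Lemma 2.** *Let $U$ be compact and $\sigma\in(1,2]$. There is $G\subset U$ with $|G|\le C\delta^{-m/\sigma}$ such that*
$$\min_{G^j}\psi\le\min_{U^j}\psi+C_B\delta$$
*whenever $j\le T$ and the gradient of $\psi:\mathbb R^{mj}\to\mathbb R$ is bounded by $B$ and is $(\sigma-1)$-Hölder with constant $B$.*

Proof: Put $\rho:=\delta^{1/\sigma}$ and $\lambda:=\rho^{2-\sigma}/(4B)$. Take a $\rho$-net $W$ of $U+\mathbb B$ with at most $C\rho^{-m}$ points. Let $G$ contain one nearest point of $U$ for each point of $W$.

Let $\mathbf v$ minimize $\psi$ on $U^j$, and put $\mathbf p:=\nabla\psi(\mathbf v)$. Choose $\mathbf w\in W^j$ within $\sqrt T\rho$ of $\mathbf v-\lambda\mathbf p$, and let $\mathbf v+\mathbf z\in G^j$ be the corresponding nearest point. From $\|\mathbf v+\mathbf z-\mathbf w\|\le\|\mathbf v-\mathbf w\|$ and the minimality of $\mathbf v$,
$$\|\mathbf z\|^2+2\lambda\mathbf p^\top\mathbf z\le2\sqrt T\rho\|\mathbf z\|,\qquad 0\le\psi(\mathbf v+\mathbf z)-\psi(\mathbf v)\le\mathbf p^\top\mathbf z+B\|\mathbf z\|^\sigma. \tag{3}$$
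Hence $\|\mathbf z\|^2\le\frac12\rho^{2-\sigma}\|\mathbf z\|^\sigma+2\sqrt T\rho\|\mathbf z\|$, which implies $\|\mathbf z\|\le4\sqrt T\rho$. The first part of (3) now gives $\mathbf p^\top\mathbf z\le16BT\rho^\sigma$, and the second part gives the claim. □

We also use the following published result.

**Lemma 3** ([14]). *For every $q$-dimensional space of bounded functions on a set $Z$, there are at most $2q$ points $z_i\in Z$ such that $\sup_Z|v|\le C\sqrt q\,\max_i|v(z_i)|$ for all $v$ in the space. The constant $C$ is absolute.*

### B. Sublevel sets of invertible systems

In the rest of this section, Assumptions 1 and 2 hold, $s>1$, $\sigma:=\min\{s,2\}$, and all systems belong to $\mathcal I_s$.

Let $\chi_t^f(\cdot,\mathbf u)$ be the inverse of $\xi_t^f(\cdot,\mathbf u)$. Since $\|(\partial_xf)^{-1}\|\le M$, the implicit function theorem shows that the gradient of $h\circ\chi_t^f$ in $(y,\mathbf u)$ is bounded and $(\sigma-1)$-Hölder, uniformly in $f$ and $t\le T$. As in level-set methods [15], define
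$$V_t^f(y):=\min_{\mathbf u\in U^t}h(\chi_t^f(y,\mathbf u)). \tag{4}$$
These functions have a common Lipschitz constant $L$. The sublevel set $\mathcal R_t^f(a):=\{V_t^f\le a\}$ is the set reachable from $\{h\le a\}$.

Along any trajectory with inputs in $U$, the value $V_t^f(x_t)$ is nonincreasing. It is therefore constant along the trajectory given by a minimizer in (4), which we call an *optimal trajectory* to $y$. We work on the layers
$$\Lambda_t^f(\delta):=\{y:-\delta\le V_t^f(y)\le0\}.$$

**Lemma 4.** *There are $c_0,\rho_0>0$ such that, whenever $|V_t^f(y)|\le\rho_0$, some unit vector $\nu$ satisfies*
$$V_t^f(y+w)\le V_t^f(y)-c_0\|w\|\quad\text{if }\|w\|\le\rho_0,\ \nu^\top w\ge\|w\|/2. \tag{5}$$
*Moreover, for each fixed $A\ge1$, the layer $\Lambda_t^f(A\delta)$ has a $\delta$-net with at most $C_A\delta^{1-n}$ points.*

Proof: Let $\mathbf u$ attain (4), and put $\psi:=h\circ\chi_t^f(\cdot,\mathbf u)$. Then $V_t^f\le\psi$, with equality at $y$. For small $\rho_0$, $\|\nabla h\|$ is bounded below on $\{|h|\le\rho_0\}$. Hence $\|\nabla\psi(y)\|\ge4c_0$ for some $c_0>0$. Take $\nu:=-\nabla\psi(y)/\|\nabla\psi(y)\|$. Taylor's formula gives (5), after decreasing $\rho_0$ if necessary.

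Split the layer into at most $C$ pieces of diameter at most $\rho_0$, on each of which $\nu$ stays within $1/4$ of a fixed unit vector $\bar\nu$. Cover a piece by $C\delta^{1-n}$ cylinders parallel to $\bar\nu$, with cross-sections of diameter at most $\delta$.

Suppose that $y,y'$ lie in the same piece and cylinder, with $\|y'-y\|\ge2\delta$. After possibly exchanging them, $\bar\nu^\top(y'-y)\ge\frac34\|y'-y\|$. Then (5) gives $c_0\|y'-y\|\le A\delta$. Each cylinder therefore needs at most $C_A$ net points. □

An accurate model on the layers determines the entire reachable set.

**Lemma 5.** *Suppose $\|f-g\|\le e$ on $\Lambda_t^g(\delta)\times U$ for all $t<\tau$. Then*
$$\mathcal R_\tau^g(a)\subset\mathcal R_\tau^f(a)+Ce\,\mathbb B\qquad(-\delta\le a\le0). \tag{6}$$
*If $(x,\mathbf u)$ generates an optimal trajectory of $g$ to $y\in\Lambda_\tau^g(\delta)$, then $\|\xi_\tau^f(x,\mathbf u)-y\|\le Ce$.*

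Proof: The second claim holds because the optimal trajectory stays in the layers.

For the first, let $t<\tau$, $u\in U$ and $S:=\mathcal R_t^g(a)$. The set $S$ is compact and $\partial S\subset\Lambda_t^g(\delta)$. Thus $F:=g_u^{-1}\circ f_u$ moves each point of $\partial S$ by at most $Me$.

If $x\in S$ is farther than $Me$ from $\partial S$, the linear homotopy from the identity to $F$ avoids $x$ on $\partial S$. Homotopy invariance of the Brouwer degree then gives $x\in F(S)$. Every other $x\in S$ is within $2Me$ of $F(\partial S)$. Hence $g_u(S)\subset f_u(S)+2M^2e\,\mathbb B$. Taking the union over $u$ and inducting on $t$ proves (6). □

### C. The effect of one batch

We say that the data *resolve* $(\tau,\delta)$, with constant $C$, if all consistent $f,g$ satisfy
$$\|f-g\|\le C\delta^s\quad\text{on }\Lambda_t^f(\delta)\times U,\qquad 0\le t<\tau. \tag{7}$$
This condition is empty for $\tau=0$. One batch can both raise the resolution to the power $s$ and extend the resolved horizon.

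**Proposition 1.** *Suppose the data resolve $(\tau,\delta^{1/s})$, and let $\ell\ge1$. There is a batch of at most $C\delta^{-d-m(\ell-1)/\sigma}$ experiments after which they resolve $(\min\{\tau+\ell,T\},\delta)$. The new constants may depend on the old one.*

Proof: Fix a consistent $g$, and let $A'\ge A\ge1$ be constants chosen below. For each $t<\min\{\tau+\ell,T\}$, put $i:=\min\{t,\tau\}$ and take a $\delta$-net $Y$ of $\Lambda_i^g(A'\delta)$ from Lemma 4. For $y\in Y$, let $(x_y,\mathbf u_y)\in X_0\times U^i$ generate an optimal trajectory of $g$ to $y$.

Run every experiment that starts at some $x_y$, applies $\mathbf u_y$, then applies a word in $G^{t-i}$, and then applies one input from a $\delta$-net of $U$. Here $G$ is given by Lemma 2, and any remaining inputs are fixed arbitrarily. Since $t-i\le\ell-1$, the batch has the stated size.

Let $f$ be consistent with the old data. Lemma 5 applies to $f$ and $g$ in either order, with error $C\delta$ and layer thickness $\delta^{1/s}\ge A'\delta$. In Steps 1 and 2, the constants $C,C_1,C_2$ do not depend on $A$.

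*Step 1: the states $\xi_i^f(x_y,\mathbf u_y)$ are $C_1\delta$-dense in $\Lambda_i^f(A\delta)$.* Let $z$ lie in this layer. By (6), some $z'\in\mathcal R_i^g$ is within $C\delta$ of $z$. If $V_i^g(z')<-A'\delta$, then (6) with $a=-A'\delta$ gives $V_i^f(z)\le-A'\delta+2LC\delta$. This is impossible for $A':=A+2LC+1$. Thus $z'$ is within $\delta$ of $Y$, and the second claim of Lemma 5 completes the step.

*Step 2: the states reached at time $t$ are $C_2\delta$-dense in $\Lambda_t^f(A\delta)$.* Let $y$ lie in this layer, with optimal inputs $(\mathbf u',\mathbf v)\in U^i\times U^{t-i}$. The function
$$\psi(\mathbf w):=h\big(\chi_t^f(y,(\mathbf u',\mathbf w))\big)$$
has minimum $V_t^f(y)\le0$ on $U^{t-i}$. By Lemma 2, $\psi(\mathbf w)\le C\delta$ for some $\mathbf w\in G^{t-i}$. The point $z:=\chi_{t-i}^f(y,\mathbf w)$ satisfies
$$-A\delta\le V_t^f(y)\le V_i^f(z)\le\psi(\mathbf w)\le C\delta.$$
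If $V_i^f(z)>0$, then (5) gives a zero of $V_i^f$ within $C\delta$ of $z$. In either case, $z$ is within $C\delta$ of a state from Step 1. Applying $\mathbf w$ to that state leads to within $C_2\delta$ of $y$.

*Step 3: extrapolation.* Set $\rho:=(C_2+1)\delta/a_0$ and $A:=1+4L(C_2+1)/a_0$. Let $(y,u)\in\Lambda_t^f(\delta)\times U$. By (5) and the Lipschitz bound on $V_t^f$,
$$\mathbb B(y+3\rho\nu,\rho)\subset\Lambda_t^f(A\delta).$$
By Assumption 2, $U$ contains a ball $\mathbb B(u',\rho)$ with $\|u'-u\|\le\rho/\kappa$. The pairs visited at time $t$ are therefore $a_0\rho$-dense in $\mathbb B((y+3\rho\nu,u'),\rho)$.

If $f$ and $\tilde f$ are both consistent with the new data, they agree at these pairs. Lemma 1 with $b=3+1/\kappa$ gives $\|f(y,u)-\tilde f(y,u)\|\le C\delta^s$. □

## IV. Data-driven reachability analysis in batches

### A. Lipschitz systems

**Theorem 1.** *Suppose Assumption 1 holds and $n\ge2$. For all $T,K\ge1$,*
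$$N_K(\mathcal H_1,\epsilon)\asymp\epsilon^{-(n+m\lceil T/K\rceil)}. \tag{8}$$
*The lower bound holds even if the only task is to estimate, within $\epsilon$, the radius of the smallest ball containing $\mathcal R_T^f$.*

Proof: The lower bound is proved in the Appendix. For the upper bound, put $\ell:=\lceil T/K\rceil$.

Suppose we know experiments whose states at time $\tau$ are $C\delta$-dense in $\mathcal R_\tau^f$. For $\tau=0$, a net of $X_0$ provides them. Keep a $\delta$-net of these states with at most $C\delta^{-n}$ points. Repeat the corresponding experiments up to time $\tau$, and append every word of length $\min\{\ell,T-\tau\}$ over a $\delta$-net of $U$.

This batch has size at most $C\delta^{-n-m\ell}$ and restores the density property at time $\min\{\tau+\ell,T\}$. After $K$ batches with $\delta=c\epsilon$, the $\epsilon$-neighborhood of the observed endpoints satisfies (2). □

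The radius in Theorem 1 is the SVDD radius for the identity feature map. Thus the small number of critical points does not reduce the worst-case exponent. Conversely, for a Lipschitz feature map, applying SVDD to any set satisfying (2) gives an enclosing ball whose radius is within $C\epsilon$ of optimal.

### B. Invertible smooth systems

For $\sigma\ge1$, define
$$\alpha_\sigma(T,K):=\min_{\substack{\ell_1,\dots,\ell_K\in\{1,2,\dots\}\\ \ell_1+\dots+\ell_K\ge T}}\ \max_{1\le j\le K}\ \frac{d+m(\ell_j-1)/\sigma}{s^j}. \tag{9}$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. For all $T,K\ge1$ and $1<s\le2$,*
$$N_K(\mathcal I_s,\epsilon)\asymp\epsilon^{-\alpha_s(T,K)}. \tag{10}$$
*The lower bound in (10) holds for every $s\ge1$. For $s>2$, we have the upper bound $N_K(\mathcal I_s,\epsilon)\le C\epsilon^{-\alpha_2(T,K)}$.*

Proof: The lower bound is proved in the Appendix. For the upper bounds, let $\sigma:=\min\{s,2\}$, let $(\ell_j)$ attain (9), and put $\delta_j:=(c\epsilon)^{1/s^j}$.

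Apply Proposition 1 with $(\ell,\delta)=(\ell_j,\delta_j)$ in the order $j=K,K-1,\dots,1$, starting from $\tau=0$. This is possible because $\delta_{j+1}=\delta_j^{1/s}$. Each batch has at most $C\epsilon^{-\alpha_\sigma(T,K)}$ experiments.

At the end, the data resolve $(T,\delta_1)$. By Lemma 5, $d_H(\mathcal R_T^f,\mathcal R_T^g)\le C\delta_1^s$ for all consistent $f,g$. This is at most $\epsilon/2$ when $c$ is small. □

For fixed $K$ and large $T$, formula (9) gives
$$\alpha_s(T,K)=\frac{mT}{s^2+s^3+\dots+s^{K+1}}+O(1).$$
At $s=1$, the lower exponent is $n-1+m\lceil T/K\rceil$. Invertibility alone therefore does not remove the linear dependence on $T/K$.

Since $\alpha_s\ge d/s$, no number of batches improves on the one-step order $\epsilon^{-d/s}$. We can now say when this order is reached.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $s>1$. Let $K^*$ be the least $K$ for which $N_K(\mathcal I_s,\epsilon)=O(\epsilon^{-d/s})$. Let $K_\sigma$ be the least $K$ for which*
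$$\sum_{j=1}^K\Big(1+\Big\lfloor\frac{\sigma d\,(s^{j-1}-1)}{m}\Big\rfloor\Big)\ge T. \tag{11}$$
*Then $K^*=K_s$ for $s\le2$, and $K^*\in\{K_s,K_s+1\}$ for $s>2$. In particular, $K^*=\log_sT+O(1)$, where the last term is bounded in terms of $n,m,s$.*

Proof: The $j$th summand is the largest $\ell_j$ for which the $j$th term of (9) is at most $d/s$. Hence (11) is equivalent to $\alpha_\sigma=d/s$, and Theorem 2 gives $K_s\le K^*\le K_{\min\{s,2\}}$. The inequality $2(s^j-1)\ge s(s^{j-1}-1)$ gives $K_2\le K_s+1$. Finally, the sum in (11) is of order $s^K$. □

### C. Smooth systems without regularity conditions

Proposition 1 uses balls contained in the reachable sets. If $f$ is not invertible, or if $X_0$ is a single point, such balls need not exist. The data may then leave some derivatives of $f$ undetermined. The next proof accommodates all possible values of these derivatives at once, using a sparse tensor expansion of Smolyak type [16].

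**Theorem 3.** *Let $X_0$ and $U$ be arbitrary nonempty compact sets, and let $s>\bar n+1$. Fix $\alpha$ with $2\bar n/(2s-2-\bar n)<\alpha<2$, and put $\lambda:=4/(2+\alpha)>1$. Then*
$$N_K(\mathcal H_s,\epsilon)\le C\epsilon^{-\alpha}\qquad\text{for}\quad K=1+\Big\lceil\log_\lambda\frac{n+mT}{\alpha}\Big\rceil.$$

Proof: Put $\beta:=1/\alpha+1/2$. Then $1<\beta<(s-1)/\bar n$ and $\lambda=2-1/\beta$. Suppose that at least one experiment has been run and that, for some small $e$,
$$\sup_{z\in Z}\|\xi_t^f(z)-\xi_t^g(z)\|\le Ce\qquad(t\le T) \tag{12}$$
for all consistent $f,g$. We show that a batch of size $Ce^{-\lambda\alpha}$ replaces $e$ by $e^\lambda$ in (12).

Fix a consistent $g$, and write $y_t(z):=(\xi_t^g(z),u_t)$. This known function takes values in a cube $Q_t$ of bounded size. For a consistent $f$, put $w_t:=\xi_t^f-\xi_t^g$. Taylor's formula gives
$$w_{t+1}=(f-g)(y_t)+\partial_xf(y_t)w_t+O(e^2).$$
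Consequently,
$$w_t=\sum_{i<t}\partial_xf(y_{t-1})\cdots\partial_xf(y_{i+1})\,(f-g)(y_i)+O(e^2). \tag{13}$$
Each coordinate of this sum consists of at most $C$ products $\prod_{i<T}\phi_i(y_i(z))$, where $\phi_i$ has bounded Hölder norm of order $s-1$ on $Q_i$. Here $f-g$ is bounded on $Q_i$ because it vanishes at an observed pair.

Let $\Pi_j\phi$ be the piecewise Taylor approximation of $\phi$ on the dyadic subcubes of generation $j$, with $\Pi_{-1}:=0$. Then $\phi=\sum_{j\ge0}(\Pi_j-\Pi_{j-1})\phi$. The $j$th term is bounded by $C2^{-j(s-1)}$ and belongs to a fixed space of dimension at most $C2^{j\bar n}$.

Expand each product and keep the terms with $j_0+\dots+j_{T-1}\le J$. They belong to a space of functions on $Z$ that does not depend on $f$ and has dimension at most $C(J+1)^T2^{J\bar n}$. The discarded terms total at most $C(J+1)^T2^{-J(s-1)}$. Since $\beta<(s-1)/\bar n$, for every $q\ge1$ we obtain a known space of dimension at most $Cq$ that approximates every coordinate of every $w_t$ within $C(q^{-\beta}+e^2)$.

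Run the experiments that Lemma 3 provides for this space. If $f,\tilde f$ are consistent with the results, each coordinate of $\xi_t^f-\xi_t^{\tilde f}$ vanishes at these points and is within $C(q^{-\beta}+e^2)$ of the space. It is therefore bounded on $Z$ by $C\sqrt q\,(q^{-\beta}+e^2)$. The choice $q:=e^{-2/\beta}=e^{-\lambda\alpha}$ gives the bound $Ce^\lambda$, as claimed.

Finally, let $e_k:=(c\epsilon)^{\lambda^{k-K}}$. For the first batch, use an $e_1$-net of $Z$. This gives (12) with $e=e_1$, at a cost of $Ce_1^{-(n+mT)}\le C\epsilon^{-\alpha}$. Each later batch $k$ gives (12) with $e=e_k$, at a cost of $Ce_k^{-\alpha}\le C\epsilon^{-\alpha}$. For small $c$, the final error is at most $\epsilon/2$. □

The logarithmic number of batches is necessary in general. Under Assumptions 1 and 2, the inclusion $\mathcal I_s\subset\mathcal H_s$ and Theorem 2 show that any fixed exponent requires $K\ge\log_sT-O(1)$.

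### D. Sampling from a larger initial set

The restriction $x_0\in X_0$ is essential for the lower bound of Theorem 2. If it can be relaxed, uniform sampling as in [1] gives a horizon-free exponent, provided all observed transitions are used.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold, $s\ge1$ and $f\in\mathcal I_s$. Fix $\mu>0$ and let $\gamma\in(0,1)$. Draw $N\ge C_\mu\epsilon^{-\bar n/s}\log(1/(\epsilon\gamma))$ independent uniform experiments from $(X_0+\mu\mathbb B)\times U^T$. With probability at least $1-\gamma$, every consistent $g\in\mathcal H_s$ satisfies $d_H(\mathcal R_T^f,\mathcal R_T^g)\le\epsilon/2$.*

Proof: Constants may depend on $\mu$. The inverse $\chi_t^f$ is Lipschitz in both arguments, also when $s=1$. Let $y$ be within $c\mu$ of $\xi_t^f(x,\mathbf u)\in\mathcal R_t^f$, with $c$ small.

With probability bounded below, the first $t$ sampled inputs $\mathbf u'$ are within $c\mu$ of $\mathbf u$. Then $\chi_t^f(y,\mathbf u')\in\mathbb B(x,\mu/2)$, and every initial state within $c\delta$ of this point leads into $\mathbb B(y,\delta)$. For each $u\in U$, the set $\mathbb B(y,\delta)\times\mathbb B(u,\delta)$ is thus visited at time $t$ with probability at least $c\delta^{\bar n}$.

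Take $\delta:=(c\epsilon)^{1/s}$. A union bound over nets shows that, with probability at least $1-\gamma$, the visited pairs are $4\delta$-dense in $(\mathcal R_t^f+c\mu\mathbb B)\times U$ for all $t<T$. Lemma 1 and Assumption 2 give $\|f-g\|\le C\delta^s$ on $\mathcal R_t^f\times U$. Corresponding trajectories from $X_0$ therefore differ by at most $\epsilon/2$. □

## V. Example

We evaluate the formulas for $n=2$, $m=1$ and $T=10$, the dimensions of the example in [1]. The bound in that paper needs on the order of $\epsilon^{-22}$ trajectories to reduce its inflation term to $\epsilon$. Theorems 1 and 2 give the following minimax exponents.

| Batches $K$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Lipschitz class $\mathcal H_1$ | 12 | 7 | 6 | 5 | 4 | 3 |
| Invertible class $\mathcal I_2$ | 13/4 | 11/8 | 1 | 1 | 1 | 1 |

For $\mathcal I_2$ in these dimensions, (11) becomes $T\le2^{K+2}-3K-4$. Three batches attain the one-step order up to horizon 19, five up to horizon 109, and nine up to horizon 2017. None of these horizons can be increased.

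## VI. Conclusions

We have determined the order of the number of trajectories needed for reachability analysis with any number of batches, for Lipschitz systems with $n\ge2$ and for invertible systems of smoothness $1<s\le2$, under the stated conditions on the sets. Removing the horizon from the exponent takes $T$ batches in the first case and logarithmically many in the second. The exact exponent for $s>2$ remains open when the number of batches is small. So does the number of batches needed for non-invertible systems with $1<s\le n+m+1$.

## Appendix

The lower bounds use nested versions of the combination locks familiar from reinforcement learning. As in [10], time is encoded in the state.

### A. A counting lemma

Divide an initial part of the horizon into consecutive *levels* $k=1,\dots,K+1$. Level $k$ has $p_k\ge1$ time steps, with $p_{K+1}=1$. It also has $I_k$ *cells*. Every cell of level $k+1$ has one parent at level $k$, and all cells of a level have equally many children.

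For each time step of level $k$, each cell of that level has $J_k$ *slots*. A configuration $\omega$ declares each slot active or inactive, and defines a system $f^\omega$ in the class under study. We require three properties.

**(a)** At each step, the state and input *test* at most one slot of that step. The transition depends on $\omega$ only through the tested slot. The slots tested by one trajectory belong to a single chain of parent and child cells.

**(b)** A trajectory tests a slot of level $k+1$ only if it has tested an active slot at every step of level $k$.

**(c)** Let all last-level slots be inactive in $\omega$, and let $\omega'$ activate one of them. If every ancestor of its cell has an active slot at each of its steps, then $\mathcal R_T^{f^{\omega'}}\not\subset\mathcal R_T^{f^\omega}+\epsilon\mathbb B$.

**Lemma 6.** *Suppose (a)–(c) hold and all $J_k\ge\ln(10T)$. A $K$-batch procedure that succeeds with probability at least $2/3$ on every $f^\omega$ needs*
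$$N\ge c\min_{1\le k\le K}J_k^{p_k}I_{k+1}J_{k+1}. \tag{14}$$
*If the construction has only a last level, then $N\ge cI_1J_1$ for any number of batches.*

Proof: Activate the slots of each level $k\le K$ independently with probability $\pi_k:=\ln(10T)/J_k$, and leave the last level inactive. Obtain $\omega'$ by activating an independent, uniformly chosen last-level slot $S$. The condition in (c) holds with probability at least $1-Te^{-\ln(10T)}=0.9$.

Run the procedure on $f^\omega$. Call a cell *open* once an active slot in it has been tested. For $k\le K$, let $\zeta_k$ be the expected fraction of level-$k$ cells that are open before batch $k$. Thus $\zeta_1=0$. Let $\zeta_{K+1}$ be the expected fraction of last-level slots that are ever tested.

Condition on the seed and on the status of all slots tested before batch $k$. By (a), the untested slots retain their independent prior distributions. In a cell that is not open, every slot is either untested or known to be inactive. A given experiment of batch $k$ therefore tests active slots at all $p_k$ steps of such a level-$k$ cell with probability at most $\pi_k^{p_k}$.

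By (b), the children of that cell have never been tested. For $k<K$, the probability that the experiment does this and also opens a child is at most $\pi_k^{p_k}T\pi_{k+1}$.

Any level-$(k+1)$ cell that is open after batch $k$ either had an open parent before that batch or was opened in this way. One experiment opens at most one cell per level. Hence
$$\zeta_{k+1}\le\zeta_k+\frac{NT\pi_k^{p_k}\pi_{k+1}}{I_{k+1}}\qquad(k<K).$$
Counting tested slots at the last level gives, in the same way,
$$\zeta_{K+1}\le\zeta_K+\frac{N\pi_K^{p_K}}{I_{K+1}J_{K+1}}.$$

The slot $S$ is tested with probability $\zeta_{K+1}$. If it is not tested, the runs on $f^\omega$ and $f^{\omega'}$ with the same seed have the same output. When the condition in (c) holds, this output cannot satisfy (2) for both systems. Adding the two success probabilities gives $4/3\le1+0.1+\zeta_{K+1}$, which proves (14). With only a last level, $S$ is tested with probability at most $N/(I_1J_1)$, and the same comparison applies. □

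### B. Proof of the lower bound in Theorem 2

Let $s\ge1$ and $\alpha:=\alpha_s(T,K)$. Suppose first that $\alpha>d/s$. Let $q_j\ge1$ be the least integer with $(d+mq_j/s)/s^j\ge\alpha$. Then $\sum_jq_j\le T-1$, since otherwise $\ell_j=q_j$ would give a value below $\alpha$ in (9). We may therefore take $p_k:=q_{K+1-k}$ and $p_{K+1}:=1$.

Choose a bounded neighborhood $W$ of a boundary point of $X_0$, and a smooth chart $\Theta:W\to(-2,2)^n$. Write its coordinates as $(y,z)\in\mathbb R^{n-1}\times\mathbb R$, where $z$ is a positive multiple of $h$. We may assume that the derivatives of $\Theta$ and $\Theta^{-1}$ of each order are bounded. Choose $b\in\mathbb R^n$ so that the sets $(X_0\cup W)+tb$ have mutual distances at least one.

For a small constant $\theta\le1/(2T)$, define widths and heights by
$$w_{k+1}=\theta w_k^s,\qquad w_{K+2}=C\epsilon,\qquad H_0=0,\qquad H_k=H_{k-1}+p_kw_{k+1}.$$
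The level-1 cells are disjoint open cubes of side $w_1$ packed in $(-1,1)^{n-1}$. The children of a level-$k$ cell are cubes of side $w_{k+1}$ packed in its concentric half-size cube. Thus $I_k\asymp w_k^{1-n}$. For $n=1$, each level has one cell.

Choose $J_k\asymp w_k^{-m}$ disjoint open cubes $P\subset U$ of side $w_k$. At each step of level $k$, the slots of a cell $Q$ are the boxes
$$Q\times(H_{k-1}-w_k,\,H_{k-1}+w_k)\times P.$$
A slot is tested when $(\Theta(x_t-tb),u_t)$ lies in its box.

To each box attach a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported inside the box and equal to one on the concentric closed half-size box. For a step $t$ of level $k$, let $\varphi_t$ be $w_{k+1}$ times the sum of the bumps of its active slots. After the last level, let $\varphi_t:=0$. Define
$$f^\omega(x,u):=(t+1)b+\Theta^{-1}\big(y,z+\varphi_t(y,z,u)\big)$$
for $x\in W+tb$ and $t<T$, where $(y,z)=\Theta(x-tb)$. Elsewhere, let $f^\omega(x,u):=x+b$.

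The bumps of one step have disjoint supports. The contribution of a level-$k$ step to $f^\omega-x-b$ is therefore smooth, with $j$th derivatives bounded by $C\theta w_k^{s-j}$ for $0\le j\le r+1$. Considering distances below and above $w_k$ shows that its $r$th derivative has Hölder constant at most $C\theta$. Its first derivative is also at most $C\theta$. Since $M>1$, we have $f^\omega\in\mathcal I_s$ for small $\theta$.

Trajectories starting outside $W$ are only translated. Along the others, $y$ is constant, which gives (a).

Initially $z\le0$, and each step of level $k$ increases $z$ by at most $w_{k+1}$. If one of these steps tests no active slot, then $z\le H_k-w_{k+1}$ at the end of the level. No box of level $k+1$ can then be entered. This gives (b).

For (c), start with $z=0$ and with $y$ at the center of the selected last-level cell. At each step, apply the center of the input cube of an active slot. Since $p_kw_{k+1}\le w_k/2$, every bump encountered equals one. Under $\omega'$, the final height is $H_K+w_{K+2}$. Under $\omega$, it is at most $H_K$ for every trajectory in the chart, while the remaining trajectories end in $X_0+Tb$. As $h$ is Lipschitz, (c) holds when the constant in $w_{K+2}=C\epsilon$ is large.

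With $j=K+1-k$, we have $w_{k+1}\asymp\epsilon^{1/s^j}$ and $w_k\asymp\epsilon^{1/s^{j+1}}$. Thus
$$J_k^{p_k}I_{k+1}J_{k+1}\asymp\epsilon^{-(d+mq_j/s)/s^j}\ge\epsilon^{-\alpha},$$
and Lemma 6 gives the result. If $\alpha=d/s$, use only one level, with $w_2=C\epsilon$. Then $I_1J_1\asymp\epsilon^{-d/s}$. □

### C. Proof of the lower bound in Theorem 1

For $s=1$, the preceding construction has about $\epsilon^{1-n}$ cells per level. To obtain $\epsilon^{-n}$ cells, we first map the initial states and inputs into the edges of a fine lattice. The construction is in the spirit of Kaufman's singular map [17].

*The first transition.* Start with a cube in $X_0\times U$, paired with the target cube $[0,1]^n$. At generation $j$, each domain cube is paired with a target cube of side $2^{-\bar nj}$. Divide both into $2^{n\bar n}$ equal subcubes and pair these bijectively. Remove a collar of width $c2^{-\bar nj}$ from each domain subcube, which leaves the cubes of generation $j+1$.

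The side lengths $a_j$ of the domain cubes satisfy
$$2^{n(j+1)}a_{j+1}=2^{nj}a_j-2^{n+1}c\,2^{-mj}.$$
Since $m\ge1$, we have $a_j\asymp2^{-nj}$ for small $c$.

Stop at generation $i$. Define $F$ to be zero outside the original cube. On each final cube, let $F$ equal the lowest corner of its target cube. Across each collar, let $F$ move at constant speed along a shortest lattice path from the lowest corner of the parent target to that of the child target. At generation $j$ this path has length at most $n2^{-\bar nj}$. Hence $F$ has a Lipschitz constant independent of $i$.

After shrinking the target by a constant factor, $F$ is 1-Lipschitz. It takes values in the union $\Gamma$ of the edges of a lattice $w\mathbb Z^n$, with $w\asymp2^{-\bar ni}$. For $I\asymp w^{-n}$ lattice points $v$, it equals $v$ on a cube $Q_v$ of side $\asymp w^{n/\bar n}$. We can choose $J\asymp w^{-m}$ so that each $Q_v$ contains $J$ disjoint open cubes of side $w$, and so does $U$ in $\mathbb R^m$.

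*The locks.* Let $\ell:=\lceil T/K\rceil$ and $t_*:=K(\ell-1)\le T-1$. Take $K$ levels of $\ell-1$ steps, followed by the last level at step $t_*$. If $\ell=1$, use only the last level. At every level the cells are the points $v$, and each has itself as its only child.

For a small $\theta\le1/8$, put $w_t:=\theta^tw$ and $H_t:=w_1+\dots+w_t$. Choose $i$ so that $w\asymp\epsilon$ and $w_{t_*+1}\ge5\epsilon$. Write $\mathbf 1:=(1,\dots,1)\in\mathbb R^n$.

At step zero, the slots of $v$ are the $J$ cubes in $Q_v$. At step $1\le t\le t_*$, they are the products of
$$\{x:\|x-tb-v-H_t\mathbf 1\|_\infty<w_t/2\} \tag{15}$$
with the $J$ cubes in $U$. Let $\varphi_t$ be $w_{t+1}$ times the sum of the bumps of the active slots, with $\varphi_t:=0$ for $t>t_*$. Each $\varphi_t$ is $C\theta$-Lipschitz.

Fix a ball $B$ containing $X_0$ and $[-2,2]^n$. On $(tb+B)\times U$, for $t<T$, define
$$f^\omega(x,u):=(t+1)b+F_t(x,u)+\varphi_t(x,u)\mathbf 1.$$
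Here $F_{t_*}:=0$. For $t\ne t_*$, we set $F_t:=F$ if $t=0$ and $F_t(x,u):=x-tb$ otherwise.

On each piece, $f^\omega$ is $(1+C\theta)$-Lipschitz. Between pieces, its Lipschitz ratio is $1+O(1/\|b\|)$. For small $\theta$ and large $\|b\|$, it is therefore $M$-Lipschitz. By Kirszbraun's theorem [18], it extends to $\mathbb R^{\bar n}$ with the same constant. No experiment evaluates it outside the pieces.

Since $n\ge2$, every point of $\Gamma$ has a coordinate in $w\mathbb Z$. In (15), all coordinates of $x-tb-v$ lie in $(0,w/2)$. A trajectory that tests no slot at step zero therefore never tests one.

A trajectory that tests a slot of $v$ at step zero has $x_t-tb=v+z\mathbf 1$ for $1\le t\le t_*$, with $0\le z\le H_t$. It can test only slots of $v$. If it has missed an active slot at an earlier step, then $z\le H_t-w_t$, so it cannot enter (15). This proves (a) and (b).

When the last level is inactive, the reachable set at time $T$ is $\{Tb\}$. In the situation of (c), the reachable set under $\omega'$ contains both $Tb$ and $Tb+w_{t_*+1}\mathbf 1$. Hence (c) holds, and Lemma 6 gives
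$$N\ge cIJ^\ell\asymp\epsilon^{-(n+m\ell)}.$$
The two enclosing radii differ by more than $2\epsilon$, so the same argument applies to estimating the radius. □
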